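# Reaching Posteriors on Low-Rank Manifolds: A Sharp Entropy–Rank Inequality for Gaussian and Stiefel Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for sharpness-aware minimization on a manifold improve when its dimension $d$ is far below the number $k$ of weights. This helps only if so small a manifold still contains good solutions. We study how small it can be.

Consider $L$ weight matrices of size at most $n\times n$, each initialized independently from an isotropic Gaussian or uniformly on a Stiefel manifold, and put $k=Ln^2$. We prove that every posterior within KL divergence $\kappa$ of the initialization can be sampled *exactly* by an update of expected total rank $O(\sqrt{L\kappa\log(e+k/\kappa)})$. For $\kappa\ge1$, updates forming a set of dimension $O(\sqrt{k\kappa\log(e+k/\kappa)})$ reach any given Borel set of prior mass $e^{-\kappa}$ with high probability. Nothing is assumed about the architecture or the loss.

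For one square layer and $1\le\kappa\le n^2$, the rank bound is optimal up to a constant, including the logarithm. For Gaussian weights and $\kappa$ between a constant and $k$, every fixed set of additive updates that reaches all such sets has squared Gaussian width at least of order $\sqrt{k\kappa}$. These are existence results and do not provide an efficient algorithm.

## 1 Introduction

Two ideas are often used to explain why large networks generalize. The first is flatness. A minimum that tolerates weight noise supports a posterior with small KL divergence $\kappa$ from the prior, and PAC-Bayes theory turns this into a generalization bound. This reasoning motivates Sharpness-Aware Minimization (SAM; Foret et al., 2021).

The second is geometry. The paper that introduced Riemannian SAM (RSAM, 2023) confines the weights to a $d$-dimensional manifold in $\mathbb R^k$. It states a bound of order $\sqrt{d/N}$ for $N$ samples, and argues that this is an advantage when $d\ll k$.

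The second idea leaves a basic question open. The Stiefel manifold used by RSAM has dimension $np-p(p+1)/2$, roughly half the ambient dimension or more, so it is not in the regime $d\ll k$. A much smaller manifold, chosen before seeing the data, might miss every flat minimum. *Is there a natural manifold with $d\ll k$ that retains the solutions certified by flatness?*

We show that there is whenever $\kappa\ll k$. It consists of the low-rank updates of a random initialization, which on a Stiefel layer are short products of Householder reflections. Its dimension is, up to a logarithm, the geometric mean of $k$ and $\kappa$. Our contributions are the following.

- For a square Gaussian or orthogonal layer, we determine the worst-case rank needed to transport the initialization onto a posterior. It has order $\sqrt{\kappa\log(e+n^2/\kappa)}$ throughout $1\le\kappa\le n^2$ (Theorem 1).
- We extend the upper bound to networks of Gaussian and Stiefel layers (Theorem 2). With high probability, a single initialization is then simultaneously within low rank of every labeling that is not too unlikely under the prior (Corollary 1). Low-rank updates also inherit the sharpness and the PAC-Bayes guarantee of any posterior (Corollary 2).
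- For Gaussian weights, we show that no fixed family of additive updates improves on the geometric mean, with size measured by squared Gaussian width (Theorem 3).

## 2 Related Works

### 2.1 Sharpness-Aware Minimization

PAC-Bayes bounds (McAllester, 1999; Maurer, 2004) connect flatness with generalization, and can be nonvacuous for networks (Dziugaite & Roy, 2017). Manifold versions of SAM appear in RSAM (2023) and Yun & Yang (2023). These works take the manifold as given. We ask which solutions survive the constraint.

### 2.2 Learning on Low-Dimensional Manifolds

Low-rank updates (Hu et al., 2022) and Householder updates (Yuan et al., 2024) are used for fine-tuning. The closest learning-theoretic result is due to Jang, Lee & Ryu (2024). For a *linearized* network with a convex loss, they show that rank $O(\sqrt N)$ suffices on $N$ examples, using the Barvinok–Pataki argument, and they also analyze optimization. Our square-root law needs neither linearization nor convexity, and depends on $\kappa$ in place of $N$. Zeng & Lee (2024) study which target networks low-rank updates can represent.

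Randomly oriented subspaces are studied by Li et al. (2018), Larsen et al. (2022) and Cheng et al. (2026). There the target is fixed before the subspace is drawn, so our Theorem 3 does not apply.

### 2.3 Concentration in the Rank Metric

Applying the transport inequality of Marton (1986) to the columns of a Gaussian matrix gives rank $O(\sqrt{n\kappa})$. Chatterjee (2007) proved concentration in the rank metric on the unitary group, which corresponds to rank $O(\sqrt{n\kappa\log n})$. These are the best published general bounds we know, and both are vacuous once $\kappa$ exceeds a multiple of $n$. Theorem 1 replaces the factor $n$ under the root by a logarithm, and is informative up to $\kappa$ of order $n^2$.

Our proof borrows three ideas:

- the second-moment calculation for weakly spiked matrices (see Perry et al., 2018);
- the entropy pigeonhole argument behind correlation rounding (Raghavendra & Tan, 2012);
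- the perturbation of eigenvalue densities by a change of variables (Johansson, 1998).

## 3 The Entropy–Rank Inequality

### 3.1 Formulations and Notations

The parameter space is $\Theta=\Theta_1\times\dots\times\Theta_L$, with prior $P=P_1\otimes\dots\otimes P_L$. Each layer is a matrix with at most $n$ rows and $n$ columns, of one of two types.

- **Gaussian layer.** Here $\Theta_\ell=\mathbb R^{n_\ell\times p_\ell}$, and $P_\ell$ is the law of $\bar W_\ell+\sigma_\ell G$. The center $\bar W_\ell$ is fixed, $\sigma_\ell>0$, and $G$ has independent standard normal entries.
- **Stiefel layer.** Here $\Theta_\ell=\mathrm{St}(p_\ell,n_\ell)=\{U\in\mathbb R^{n_\ell\times p_\ell}:U^\top U=I\}$, and $P_\ell$ is uniform.

The initialization is $\theta_0\sim P$. In particular, if $\bar W_\ell$ is pretrained, the initialization includes the noise $\sigma_\ell G$. We put $k=Ln^2$, which is the number of weights when all layers are $n\times n$. Define
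$$\operatorname{rk}(\theta,\theta')=\sum_{\ell}\operatorname{rank}(\theta_\ell-\theta'_\ell),\qquad \mathcal M_r(\theta_0)=\{\theta\in\Theta:\operatorname{rk}(\theta,\theta_0)\le r\}.$$
The set $\mathcal M_r(\theta_0)$ is algebraic, and is a finite union of manifolds of dimension at most $2nr$.

On a Stiefel layer, a difference of rank $s$ is produced by at most $s$ Householder reflections. To see this, rotate the columns so that all but $s$ of them agree, and match the others one at a time. Each reflection fixes the columns already matched.

A Borel function $f$ is *rank-Lipschitz* if $|f(\theta)-f(\theta')|\le\operatorname{rk}(\theta,\theta')$ everywhere. Such a function is bounded but need not be continuous. Writing $Qf=\int f\,dQ$, set
$$\Omega_P(\kappa)=\sup\{|Qf-Pf|: f\text{ rank-Lipschitz},\ \mathrm{KL}(Q\|P)\le\kappa\},$$
$$\omega(\kappa)=\sqrt{\kappa\log(e+n^2/\kappa)}.$$
The letters $c,C$ denote positive absolute constants whose values may change.

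### 3.2 Theory Development

All proofs are in Appendix A.1. We begin with one layer.

**Theorem 1.** *Let $P$ be the prior of one Gaussian or Stiefel layer. For every $\kappa>0$,*
$$\Omega_P(\kappa)\le C\,\omega(\kappa).$$
*If $P$ is Gaussian on $\mathbb R^{n\times n}$ or uniform on $O(n)$, and $n$ exceeds an absolute constant, then also*
$$\Omega_P(\kappa)\ge c\,\omega(\kappa)\qquad\text{for all }1\le\kappa\le n^2 .$$

**Remark 1.** The upper bound passes to Wishart priors on positive definite matrices and to uniform priors on Grassmannians. Indeed, the maps $W\mapsto W^\top W$ and $U\mapsto UU^\top$ at most double the rank distance.

The proof separates coarse and fine scales. A mean shift can be imitated by a random rank-one matrix hidden in Gaussian noise. This gives a dimension-free gradient bound at every smoothing scale.

Smoothing alone cannot handle arbitrary posteriors, which may live on extremely fine sets. We therefore erase $O(\sqrt\kappa)$ rows and columns in suitable bases. This spreads a budget of $\kappa$ over a corner with a large multiple of $\kappa$ entries, so one entry is nearly Gaussian given all the remaining ones. A spectral inequality then shows that the remaining density is nearly smooth.

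For networks, define
$$r(\kappa)=C_0\sqrt{L\,\kappa\log(e+k/\kappa)},$$
where $C_0$ is a sufficiently large absolute constant.

**Theorem 2.** *Let $P$ be a product of Gaussian and Stiefel priors as in Section 3.1, and let $\kappa>0$.*

*(a) For every $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$, there is a coupling of $\theta_0\sim P$ and $\theta\sim Q$ such that $\mathbb E\operatorname{rk}(\theta,\theta_0)\le r(\kappa)$.*

*(b) Let $A\subset\Theta$ be Borel with $P(A)\ge e^{-\kappa}$, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $\theta_0\sim P$,*
$$A\cap\mathcal M_r(\theta_0)\ne\emptyset,\qquad r=r\big(\kappa+\log(2/\delta)\big).$$

**Remark 2.** For $\kappa\ge1$ and $\delta=e^{-\kappa}$, the set in (b) has dimension
$$d\le C\sqrt{k\,\kappa\log(e+k/\kappa)} .$$
Thus $\kappa/k\to0$ implies $d/k\to0$. The set $\mathcal M_r(\theta_0)$ depends only on $r$ and $\theta_0$, and not on the data or on $A$.

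Could another geometry be much smaller? Topological dimension cannot answer this, because a curve can be dense. For $\mathcal M\subset\mathbb R^k$ containing a nonzero vector, we use the Gaussian width of its directions,
$$w(\mathcal M)=\mathbb E\sup_{m\in\mathcal M\setminus\{0\}}\frac{|\langle g,m\rangle|}{\|m\|},\qquad g\sim\mathcal N(0,I_k).$$
For a $d$-dimensional subspace, $d-1\le w^2\le d$.

**Theorem 3.** *Let $P=\mathcal N(0,I_k)$ and $102\le\kappa\le k$. Suppose that, for every closed $A$ with $P(A)\ge e^{-\kappa}$, the set $\theta_0+\mathcal M$ meets $A$ with probability greater than $1/4$. Then*
$$w(\mathcal M)^2\ge\tfrac1{50}\sqrt{k\kappa}.$$

**Remark 3.** For updates of total rank $r$ on $L$ square layers,
$$w\le\sqrt r\,\mathbb E\max_\ell\|G_\ell\|_{\rm op},\qquad\text{so}\qquad w^2\le Cr(n+\log L).$$
When $L\le e^n$, low-rank updates are therefore optimal among all fixed additive families, up to a factor $C\sqrt{\log(e+k/\kappa)}$. Changing $O(\sqrt{k\kappa})$ individual Gaussian weights also suffices, by Marton's inequality. That family, however, is a union of exponentially many subspaces and does not preserve orthogonality.

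## 4 Consequences for Supervised Learning

### 4.1 One Initialization for All Labelings

The failure probability in Theorem 2(b) can be made exponentially small at constant-factor cost. This lets one initialization serve exponentially many tasks.

**Corollary 1.** *Let $\theta\mapsto h_\theta$ be a Borel map into a countable set, such as the labels that a network assigns to finitely many inputs. Write $P(h)=P\{\theta:h_\theta=h\}$. With probability at least $1-\delta$ over $\theta_0$, every $h$ with $P(h)>0$ equals $h_\theta$ for some $\theta$ with*
$$\operatorname{rk}(\theta,\theta_0)\le r\Big(2\log\frac1{P(h)}+\log\frac2\delta\Big).$$

For binary labels on $N$ inputs, the labelings with $P(h)<\delta2^{-N}$ have total prior mass at most $\delta$. All the others are reached with total rank $O\big(\sqrt{L(N+\log(1/\delta))\log(e+k)}\big)$, for any architecture.

### 4.2 Flat Minima on Low-Rank Manifolds

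Let the per-example loss be continuous in $\theta$ with values in $[0,1]$. Let $\mathcal L_{\mathcal S}$ be the empirical loss on $N\ge8$ independent samples, and let $\mathcal L_{\mathcal D}$ be the population loss. For $\rho\ge0$, put
$$\mathcal L^\rho_{\mathcal S}(\theta)=\max\{\mathcal L_{\mathcal S}(\theta'):\theta'\in\Theta,\ \|\theta'-\theta\|\le\rho\}.$$
This dominates the sharpness-aware loss over a geodesic $\rho$-ball in any submanifold of $\Theta$ with the induced metric.

**Corollary 2.** *(a) With probability at least $1-\delta$ over $\mathcal S$, every $Q$ with $\mathrm{KL}(Q\|P)\le\kappa$ can be sampled as an update $\theta$ of $\theta_0\sim P$ such that $\mathbb E\operatorname{rk}(\theta,\theta_0)\le r(\kappa)$ and*
$$\mathbb E\,\mathcal L_{\mathcal D}(\theta)\le Q\mathcal L^\rho_{\mathcal S}+\sqrt{\frac{\kappa+\log(2\sqrt N/\delta)}{2N}} .$$

*(b) Fix $\mathcal S$ and such a $Q$. With probability at least $1-\delta$ over $\theta_0$,*
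$$\inf_{\theta\in\mathcal M_r(\theta_0)}\mathcal L^\rho_{\mathcal S}(\theta)\le2\,Q\mathcal L^\rho_{\mathcal S},\qquad r=r\big(2\kappa+\log(8/\delta)\big).$$

For example, suppose all layers are Gaussian with common $\sigma$, and a minimum $\theta^*$ tolerates noise of size $\sigma$. The posterior $Q=\mathcal N(\theta^*,\sigma^2I)$ has $\kappa=\|\theta^*-\bar W\|^2/(2\sigma^2)$. The required rank is then at most of order $\sqrt L\,\|\theta^*-\bar W\|/\sigma$, up to logarithms, whatever the rank of $\theta^*-\bar W$. Flatter minima fit on smaller manifolds.

## 5 Conclusion

For Gaussian and Stiefel initializations, low-rank updates reach every posterior of divergence $\kappa$, at a dimension within a logarithmic factor of $\sqrt{k\kappa}$. The rank bound is sharp for square layers, and for Gaussian weights no fixed additive family is substantially smaller. We do not show that Riemannian optimization finds these updates efficiently, and we do not treat other initialization laws.

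## A Appendix

### A.1 All Proofs

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{n\times n}$, let $G\sim\gamma$, and let $\mathcal F$ be the class of rank-Lipschitz functions on this space. Matrix norms without subscripts are Frobenius norms, and $\|\cdot\|_2$ is the $L^2(\gamma)$ norm. We write $\psi_q$ for the degree-$q$ Hermite component of $\psi$.

We use the entropy inequality $Qg\le\mathrm{KL}(Q\|P)+\log Pe^g$ and its consequence
$$\log Pe^{\lambda(g-Pg)}\le\tfrac12\lambda^2\sigma^2\ \ \text{for all }\lambda\quad\Longrightarrow\quad|Qg-Pg|\le\sigma\sqrt{2\,\mathrm{KL}(Q\|P)}.\tag{1}$$
The function $\omega$ is increasing, concave and unbounded. It satisfies $\omega(\kappa)\ge\sqrt\kappa$, and $\omega(s\kappa)\le\sqrt s\,\omega(\kappa)$ for $s\ge1$.

#### A.1.1 Proof of Theorem 1: Gaussian Upper Bound

Every Gaussian layer is an image of $\gamma$ under an affine map that does not increase rank distance. A posterior lifts through this map with the same divergence, by composing its density with the map. It therefore suffices to treat $\gamma$.

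Define the heat and Ornstein–Uhlenbeck semigroups
$$H_tf(X)=\mathbb Ef(X+\sqrt t\,G),\qquad T_tf(X)=\mathbb Ef\big(e^{-t}X+\sqrt{1-e^{-2t}}\,G\big).$$

**Lemma 1.** *For $f\in\mathcal F$ and $t>0$, we have $\|\nabla H_tf\|\le5/\sqrt t$ everywhere.*

*Proof.* Put $K=\sup_{f\in\mathcal F}\|\nabla H_1f(0)\|$. This is finite, since every $f\in\mathcal F$ has oscillation at most $n$. The class $\mathcal F$ is invariant under translations and dilations of the argument. Hence $\sup_{f\in\mathcal F}\|\nabla H_tf(X)\|=K/\sqrt t$ for every $X$ and $t$.

Fix $f\in\mathcal F$ and put $g=H_1f$. Then $g\in\mathcal F$, and $g$ is $K$-Lipschitz. The Gaussian Poincaré inequality gives $\|g-\gamma g\|_2\le K$.

Let $A=\sum_is_iu_iv_i^\top$ be a singular value decomposition with $\sum_is_i^2=1$. With independent uniform signs $\epsilon_i$, define
$$Z=\Big(\sum_i\sqrt{s_i}\,\epsilon_iu_i\Big)\Big(\sum_i\sqrt{s_i}\,\epsilon_iv_i\Big)^\top .$$
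Then $Z$ has rank one and $\mathbb EZ=A$. For an independent copy $Z'$, we have $\langle Z,Z'\rangle=\xi^2$, where $\xi=\sum_is_i\epsilon_i\epsilon_i'$.

Let $\Lambda_\pm(X)=\mathbb E_Z\exp(\pm\frac12\langle Z,X\rangle-\frac18\|Z\|^2)$ be the density of $G\pm Z/2$ with respect to $\gamma$. Write
$$\tfrac12(\Lambda_+-\Lambda_-)=\tfrac12\langle A,\cdot\rangle+\mathcal R .$$
Gaussian integration gives $\gamma\mathcal R=0$ and $\|\mathcal R\|_2^2=\mathbb E\sinh(\xi^2/4)-\frac14$. The even moments of $\xi$ are at most those of a standard normal variable. Therefore
$$\|\mathcal R\|_2^2\le\tfrac12\big(\sqrt2-\sqrt{2/3}\big)-\tfrac14<\tfrac1{16}.$$

The matrices $G+Z/2$ and $G-Z/2$ differ by rank one, so $|\gamma[g(\Lambda_+-\Lambda_-)]|\le1$. Consequently,
$$|\langle A,\nabla H_2f(0)\rangle|=|\gamma[g\,\langle A,\cdot\rangle]|\le1+2|\gamma[g\mathcal R]|\le1+K/2 .$$
Taking suprema over $A$ and $f$ gives $K/\sqrt2\le1+K/2$. Hence $K<5$. ∎

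**Lemma 2.** *For $f\in\mathcal F$ and $t>0$, we have $\|\nabla T_tf\|\le5/\sqrt{2t}$. Moreover, for every probability measure $\nu$,*
$$|\nu(T_tf)-\gamma f|\le5\sqrt{2\,\mathrm{KL}(\nu\|\gamma)\log\big(1+\tfrac1{2t}\big)} .$$

*Proof.* Lemma 1 gives $\|\nabla T_tf\|\le5/\sqrt{e^{2t}-1}\le5/\sqrt{2t}$.

Let $B$ be a matrix Brownian motion, and let $s=1-e^{-2t}$. The martingale $H_{1-u}f(B_u)$ starts at $\gamma f$. At time $u=1-s$ it has the law of $T_tf(G)$. By Itô's formula and Lemma 1, its quadratic variation at that time is at most
$$25\log(1/s)\le25\log\big(1+\tfrac1{2t}\big).$$
The exponential martingale gives the hypothesis of (1), and the claim follows. ∎

For a unit matrix $z$, let $E_z$ be the operator that integrates out the Gaussian coordinate $\langle z,X\rangle$.

**Lemma 3.** *Let $u\in\mathbb R^a$ and $v\in\mathbb R^b$ be independent uniform unit vectors. Put $z=uv^\top$ and $m=ab$. For every square-integrable $\psi$ on Gaussian space $\mathbb R^{a\times b}$,*
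$$\mathbb E_z\|\psi-E_z\psi\|_2^2\ge\frac19\sum_{q\ge1}\frac q{q+m}\|\psi_q\|_2^2 .$$

*Proof.* Each $E_z$ preserves Hermite degree. We may therefore assume that $\psi$ is a unit vector of degree $q\ge1$.

Identify the degree-$q$ space isometrically with the symmetric tensors in $(\mathbb R^m)^{\otimes q}$, and regard $z$ as a vector in $\mathbb R^m$. Then $E_z=(I-zz^\top)^{\otimes q}$. For an $m\times m$ matrix $B$, let $\mathsf N(B)=\sum_{s=1}^qB^{(s)}$, where $B^{(s)}$ acts in slot $s$.

We have $\mathsf N(zz^\top)E_z=0$ and $\mathbb Ezz^\top=I/m$. Hence
$$\frac qm=\mathbb E\big\langle\psi-E_z\psi,\ \mathsf N(zz^\top)\psi\big\rangle.\tag{2}$$

We now bound the second moment of $\mathsf N(zz^\top)\psi$. Suppose $\mathbb R^m=\mathbb R^j\otimes\mathbb R^{m/j}$, and let $e_{\alpha\beta}$ be the matrix units of the first factor. Expanding the square gives
$$\sum_{\alpha,\beta}\|\mathsf N(e_{\alpha\beta}\otimes I)\psi\|^2=qj+\sum_{s\ne t}\langle\psi,\mathrm{Swap}_{st}\psi\rangle\le q(q+m).\tag{3}$$
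Here $\mathrm{Swap}_{st}$ exchanges the first factors of slots $s$ and $t$.

For a standard Gaussian vector $x$ and a linear map $\Phi$ from matrices to a Hilbert space, Wick's formula gives
$$\mathbb E\|\Phi(xx^\top)\|^2\le\|\Phi(I)\|^2+2\sum_{\alpha,\beta}\|\Phi(e_{\alpha\beta})\|^2 .$$
Apply this successively to independent Gaussian vectors $x\in\mathbb R^a$ and $y\in\mathbb R^b$. We obtain four sums of the form (3), with $j=1,a,b,ab$ and weights $1,2,2,4$. Thus
$$\mathbb E\|\mathsf N(xx^\top\otimes yy^\top)\psi\|^2\le9q(q+m).$$

The lengths of $x$ and $y$ are independent of their directions, and $\mathbb E\|x\|^4\|y\|^4\ge m^2$. It follows that
$$\mathbb E\|\mathsf N(zz^\top)\psi\|^2\le9q(q+m)/m^2 .$$
Cauchy–Schwarz in (2) finishes the proof. ∎

**Lemma 4.** *Let $\mathrm{KL}(\mu\|\gamma)\le\kappa$, and let $1\le r\le n$ be an integer. There is a probability measure $\nu=\psi^2\gamma$ such that*
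$$\mathrm{KL}(\nu\|\gamma)\le\kappa,\qquad\sup_{f\in\mathcal F}|\mu f-\nu f|\le2r,\qquad\sum_{q>n^2}\|\psi_q\|_2^2\le\frac{18\kappa}{r^2}.$$

*Proof.* Let $X\sim\mu$. For $U,V\in O(n)$, put $Y=U^\top XV$. Let $c_{ij}(U,V)$ be the expected divergence from $\mathcal N(0,1)$ of the conditional law of $Y_{ij}$, given the other entries of the top-left $i\times j$ block of $Y$.

Those entries precede $(i,j)$ lexicographically. By convexity, conditioning on more entries can only increase this expected divergence. The chain rule therefore gives
$$\sum_{i,j}c_{ij}(U,V)\le\kappa .$$
Average over independent uniform $U,V$. Among the $r^2$ pairs with $i,j>n-r$, one satisfies $\mathbb Ec_{ij}\le\kappa/r^2$.

The law of $(U,V)$ is unchanged if we rotate the first $i$ columns of $U$ and the first $j$ columns of $V$. Hence we can fix $U,V$ so that the average of $c_{ij}$ over these two rotations alone is at most $\kappa/r^2$.

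Let $h$ be the density, relative to Gaussian measure, of the top-left $i\times j$ block of $Y$. After the rotations, its corner entry is the coordinate in a direction $z=uv^\top$ distributed as in Lemma 3. Its other entries are coordinates on $z^\perp$.

For any probability density $h_0$ with respect to a probability measure, Jensen's inequality gives
$$\operatorname{Var}(\sqrt{h_0})=1-\Big(\int\sqrt{h_0}\Big)^2\le-2\log\int\sqrt{h_0}\le\int h_0\log h_0 .$$
Apply this to the conditional density of the corner entry, and integrate. We get
$$\mathbb E_z\|\sqrt h-E_z\sqrt h\|_2^2\le\kappa/r^2 .$$
Since $ij\le n^2$, Lemma 3 bounds the squared norm of the components of $\sqrt h$ of degree above $n^2$ by $18\kappa/r^2$.

Now replace all entries of $Y$ outside the block by independent standard normals, and rotate back. Call the resulting law $\nu$. Its density is $h$ evaluated on the block, so the Hermite bound holds and the divergence has not increased. The replacement changes the matrix by rank at most $(n-i)+(n-j)<2r$. ∎

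We now prove $\Omega_\gamma(\kappa)\le C\omega(\kappa)$.

*Step 1: a bound with a range term.* Let $f\in\mathcal F$ take values in $[0,R]$. Let $\kappa\ge1$ and $\mathrm{KL}(\mu\|\gamma)\le\kappa$. We claim that
$$|\mu f-\gamma f|\le R/4+100\,\omega(\kappa).\tag{4}$$
Put $r=\lceil40\sqrt\kappa\rceil\le41\sqrt\kappa$. If $r>n$, then (4) holds because the oscillation of $f$ is at most $n$.

Otherwise, take $\nu=\psi^2\gamma$ from Lemma 4, and let $\phi=\sum_{q\le n^2}\psi_q$. Then $\|\psi-\phi\|_2\le1/8$. It follows that
$$\gamma|\psi^2-\phi^2|\le\tfrac14,\qquad\|\phi\|_2\le1,\qquad\|\nabla\phi\|_2\le n .$$

Set $t=\kappa/(2n^2)$. Gaussian integration by parts and Lemma 2 give
$$\big|\gamma[(f-T_tf)\phi^2]\big|=\Big|\int_0^t\gamma\langle\nabla T_sf,\,2\phi\nabla\phi\rangle\,ds\Big|\le2n\int_0^t\frac{5\,ds}{\sqrt{2s}}=10\sqrt\kappa .$$
Since $|f-T_tf|\le R$, we obtain $|\nu f-\nu T_tf|\le R/4+10\sqrt\kappa$.

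Lemma 2 also gives $|\nu T_tf-\gamma f|\le5\sqrt2\,\omega(\kappa)$. Adding $|\mu f-\nu f|\le82\sqrt\kappa$ proves (4).

*Step 2: removing the range term.* Let $f\in\mathcal F$ have median $m$ under $\gamma$. Suppose $\gamma\{f\ge m+R\}\ge e^{-s}$, where $s\ge1$ and $R>0$. Apply (4) to $\min\{(f-m)_+,R\}$, with $\mu$ equal to $\gamma$ conditioned on this event.

The left side of (4) is at least $R/2$, so $R\le400\,\omega(s)$. Doing the same for $-f$ gives
$$\gamma\{|f-m|>400\,\omega(s)\}\le2e^{-s}\qquad(s\ge1).\tag{5}$$

Put $Y=\max\{1,\omega^{-1}(|f-m|/400)\}$. By (5), $\gamma e^{Y/2}\le C$. The entropy inequality then gives $\mu Y\le2\kappa+C$ whenever $\mathrm{KL}(\mu\|\gamma)\le\kappa$. For $\kappa\ge1$, concavity yields
$$\mu|f-m|\le400\,\omega(2\kappa+C)\le C\omega(\kappa).$$
This applies to $\mu=\gamma$ as well, and proves the bound for $\kappa\ge1$.

Finally, (5) and $\omega(s)\le\sqrt s\,\omega(1)$ show that $f$ is subgaussian with parameter $C\omega(1)$. For $\kappa<1$, inequality (1) gives
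$$|\mu f-\gamma f|\le C\omega(1)\sqrt\kappa\le C\omega(\kappa).\qquad∎$$

#### A.1.2 Proof of Theorem 1: Stiefel Upper Bound

A Stiefel manifold is the image of an orthogonal group under deletion of columns. Lifting as before, it suffices to treat the uniform measure $P$ on $O(n)$. For $n\le2$, Pinsker's inequality proves the bound. For $n\ge3$, the bound follows from the next lemma and Section A.1.1.

**Lemma 5.** *For $n\ge3$ and $\kappa>0$, we have $\Omega_P(\kappa)\le4\,\Omega_\gamma(\kappa)+C\sqrt\kappa$.*

*Proof.* Let $f$ be rank-Lipschitz on $O(n)$, and let $Q=hP$ have divergence at most $\kappa$. We may assume that $f$ is smooth. Indeed, convolution on the group preserves the rank-Lipschitz property, and approximates $f$ boundedly in $P$-measure, hence also in $Q$-measure.

Define
$$S=\frac{G-G^\top}{\sqrt n},\qquad\mathrm{Cay}(S)=(I+S)(I-S)^{-1}\in SO(n),$$
$$F_V(G)=f(V\,\mathrm{Cay}(S)),\qquad\bar f(V)=\gamma F_V .$$
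The identity
$$\mathrm{Cay}(S)-\mathrm{Cay}(S')=2(I-S)^{-1}(S-S')(I-S')^{-1}$$
shows that $F_V/2\in\mathcal F$.

*Conditioning on $V$.* Under $P\otimes\gamma$, the matrix $V\,\mathrm{Cay}(S)$ is uniform. Tilt $P\otimes\gamma$ by $h(V\,\mathrm{Cay}(S))$. Let $Q'$ be the resulting law of $V$, and let $\kappa_V$ be the divergence from $\gamma$ of the conditional law of $G$. The chain rule gives
$$\mathrm{KL}(Q'\|P)+\mathbb E_{Q'}\kappa_V\le\kappa .$$
Mixing a measure with $\gamma$ shows that $\Omega_\gamma(s)\le(1+s/\kappa)\,\Omega_\gamma(\kappa)$ for all $s\ge0$. Hence
$$|Qf-Q'\bar f|\le2\,\mathbb E_{Q'}\Omega_\gamma(\kappa_V)\le4\,\Omega_\gamma(\kappa).\tag{6}$$

*The gradient of $\bar f$.* For a skew-symmetric matrix $X$, consider the vector field
$$\xi(G)=\tfrac{\sqrt n}4(I-S)X(I+S).$$
The derivative of $\mathrm{Cay}(S)$ along $\xi$ is $X\,\mathrm{Cay}(S)$. Integration by parts therefore gives
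$$\frac d{ds}\Big|_{s=0}\bar f(Ve^{sX})=\gamma\langle\nabla F_V,\xi\rangle=\gamma[F_V\,\Xi],\qquad\Xi=\langle G,\xi\rangle-\operatorname{div}\xi .$$

The field $\xi$ is a polynomial of degree at most two. So $\Xi$ is a centered polynomial of degree at most three. The standard bound for the Gaussian divergence gives
$$\|\Xi\|_2^2\le\mathbb E\|\xi\|^2+\mathbb E\|\nabla\xi\|^2\le3\,\mathbb E\|\xi\|^2\le Cn\|X\|^2 .$$
The last step uses $\mathbb E\|S\|_{\rm op}^4\le C$.

The Hermite components of $F_V$ of degrees one to three have total norm at most $e^3\|T_1F_V-\gamma F_V\|_2$. This is at most $C$, by Lemma 2 and the Poincaré inequality. Thus $\|\nabla\bar f\|\le C\sqrt n$.

*Concentration of $\bar f$.* We use the following standard fact (Meckes, 2019, Chapter 5). A function on $SO(n)$ with gradient norm at most $b$ satisfies the hypothesis of (1) with $\sigma^2=4b^2/(n-2)$.

Apply it on each component of $O(n)$. On each component, $\bar f$ has the same mean as $f$. These two means differ by at most one, because multiplication by a reflection exchanges the components. Hence $\bar f$ satisfies the hypothesis of (1) on $O(n)$ with $\sigma\le C$.

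Since $P\bar f=Pf$, we obtain $|Q'\bar f-Pf|\le C\sqrt\kappa$. Combine this with (6). ∎

#### A.1.3 Proof of Theorem 1: Lower Bounds

*The orthogonal group.* It suffices to work on $SO(n)$. Leaving the other component unchanged halves both the divergence and the change in expectation.

We use Weyl's integration formula and the determinantal structure of the eigenvalues (Meckes, 2019, Chapter 3). The real parts $x_1,\dots,x_{\lfloor n/2\rfloor}$ of the conjugate eigenvalue pairs have joint density proportional to
$$\prod_{i<j}(x_i-x_j)^2\prod_ie^{-\mathcal V(x_i)} .$$
Here $e^{-\mathcal V(x)}$ equals $(1-x^2)^{-1/2}$ for even $n$, and $(1-x)^{1/2}(1+x)^{-1/2}$ for odd $n$. The one-point intensity is
$$\varrho(x)=\frac1{2\pi\sqrt{1-x^2}}\Big(n-1+(-1)^n\frac{\sin((n-1)\varphi)}{\sin\varphi}\Big),\qquad x=\cos\varphi,$$
and the two-point intensity is at most $\varrho(x)\varrho(y)$. In particular, $\varrho(x)\le n/\sqrt{1-x^2}$ everywhere. For large $n$, also $\varrho\ge cn$ on $[-\frac12,\frac12]$.

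Put
$$\eta=\kappa/n^2,\qquad\delta=\eta^{1/4}/10,\qquad\Lambda=\log\frac1{2\delta},\qquad\Psi(x)=\Big(\log\frac1{2\max\{|x|,\delta\}}\Big)_+ .$$
Then $\Lambda\ge1$, $\Lambda$ is comparable to $\log(e+1/\eta)$, and $1/\delta\le10\sqrt n$. The function $\Psi$ is $1/\delta$-Lipschitz, is supported in $[-\frac12,\frac12]$, and equals $\Lambda$ on $[-\delta,\delta]$.

Write $\Psi[x,y]=(\Psi(x)-\Psi(y))/(x-y)$. We claim that
$$\iint_{[-1,1]^2}\frac{\Psi[x,y]^2\,dx\,dy}{\sqrt{(1-x^2)(1-y^2)}}\le C\Lambda.\tag{7}$$
Since $\Psi$ is even, it suffices to consider $0<y<x$. There are three regions.

- For $x\le\delta$, the integrand vanishes.
- For $\delta<x\le3/4$, use $|\Psi[x,y]|\le\log(x/y)/(x-y)$. The integral over $y$ is at most $C/x$, so this region contributes at most $C\Lambda$.
- For $x>3/4$, use $|\Psi[x,y]|\le4\Psi(y)$. This region contributes at most $C$.

This proves (7).

For $|\tau|\le\delta/2$, the map $x\mapsto x+\tau\Psi(x)$ is a bi-Lipschitz bijection of $[-1,1]$. Apply it to every $x_i$. Let $Q_\tau$ be the measure on $SO(n)$ whose density is a function of the $x_i$ and which gives them this new law. By change of variables, its divergence from the uniform measure is
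$$\mathbb E\Big[-2\sum_{i<j}\log(1+\tau\Psi[x_i,x_j])-\sum_i\log(1+\tau\Psi'(x_i))+\sum_i\big(\mathcal V(x_i+\tau\Psi(x_i))-\mathcal V(x_i)\big)\Big].$$

This function of $\tau$ is smooth and nonnegative, and it vanishes at zero. Its first derivative therefore vanishes at zero.

To bound its second derivative, use (7), the estimates $\int\Psi'^2\le2/\delta$ and $\int\Psi^2\le C$, and the boundedness of $\mathcal V''$ on $[-\frac12,\frac12]$. The second derivative is at most $C(n^2\Lambda+n/\delta)\le Cn^2\Lambda$.

Choose $\tau=c_0\sqrt{\eta/\Lambda}$, with $c_0$ a small absolute constant. Then the divergence is at most $\kappa$. Also $\tau\Lambda\le\delta/2$, because $\eta^{1/4}\sqrt\Lambda$ is bounded.

Let $f(U)$ be half the number of positive eigenvalues of $U+U^\top$. By interlacing, $f$ is rank-Lipschitz. On $SO(n)$, it equals $\#\{i:x_i>0\}$ plus a constant. Our map moves no point to the left, and it moves every point of $(-\tau\Lambda,0]$ across zero. The expectation of $f$ therefore increases by at least
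$$cn\tau\Lambda\ge c\,\omega(\kappa).$$

*The Gaussian measure.* We first show that $\Omega_\gamma(\kappa)\ge c\sqrt\kappa$. Put $\epsilon=\sqrt\kappa/n\le1$. The law of $(1+\epsilon)G$ has divergence at most $n^2\epsilon^2=\kappa$.

With $s_i$ denoting singular values, let
$$f(X)=\sum_i\min\Big\{\frac{s_i(X)}{6\sqrt n},1\Big\}.$$
This is an average of counting functions $\#\{i:s_i(X)>t\}$, so it is rank-Lipschitz. It never decreases when $X$ is multiplied by $1+\epsilon$.

For large $n$, with probability at least $1/2$, we have $\|G\|_{\rm op}\le3\sqrt n$ and $\|G\|^2\ge n^2/2$. On this event,
$$f((1+\epsilon)G)-f(G)=\frac{\epsilon\sum_is_i(G)}{6\sqrt n}\ge\frac{\epsilon n}{36}.$$
Hence $\Omega_\gamma(\kappa)\ge c\sqrt\kappa$. Lemma 5 and the orthogonal lower bound now give
$$c\,\omega(\kappa)\le4\,\Omega_\gamma(\kappa)+C\sqrt\kappa\le C\,\Omega_\gamma(\kappa).\qquad∎$$

#### A.1.4 Proof of Theorem 2 and the Corollaries

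Let $f$ be rank-Lipschitz on $\Theta$, and let $\mathrm{KL}(Q\|P)\le\kappa$. Let $f_\ell(\theta_1,\dots,\theta_\ell)$ be the average of $f$ over the later layers under $P$. Let $\kappa_\ell$ be the divergence from $P_\ell$ of the $Q$-conditional law of $\theta_\ell$, given the earlier layers.

The chain rule gives $\sum_\ell\mathbb E_Q\kappa_\ell\le\kappa$. Apply Theorem 1 conditionally, and then use concavity:
$$|Qf-Pf|\le\sum_\ell|Q(f_\ell-f_{\ell-1})|\le C\sum_\ell\mathbb E_Q\,\omega(\kappa_\ell)\le CL\,\omega(\kappa/L)\le\tfrac12r(\kappa).\tag{8}$$
The last inequality fixes the choice of $C_0$.

*Part (a).* The cost $\operatorname{rk}$ is bounded and lower semicontinuous. By Kantorovich duality (Villani, 2003, Theorem 1.3), an optimal coupling exists. Its cost is the supremum of $Q\phi-P\chi$ over bounded continuous pairs satisfying $\phi(\theta)-\chi(\theta')\le\operatorname{rk}(\theta,\theta')$.

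For such a pair, set
$$f(\theta)=\inf_{\theta'}\{\chi(\theta')+\operatorname{rk}(\theta,\theta')\}.$$
Since $\Theta$ is $\sigma$-compact, $f$ is a countable infimum of lower semicontinuous functions, and so is Borel. It is rank-Lipschitz, and $\phi\le f\le\chi$. Thus (8) bounds the optimal cost.

*Part (b).* Choose a compact $A'\subset A$ with $P(A')\ge e^{-\kappa}/2$. The function $f(\theta)=\min_{\theta'\in A'}\operatorname{rk}(\theta,\theta')$ is lower semicontinuous and rank-Lipschitz. Applying (8) to $P(\cdot\mid A')$ gives
$$Pf\le\tfrac12r(\kappa+\log2).$$
The event $\{f>Pf+\frac12r(\log(1/\delta))\}$ has probability less than $\delta$, since otherwise conditioning on it would contradict (8). Outside this event, $f\le r(\kappa+\log(2/\delta))$. ∎

*Corollary 1.* Apply Theorem 2(b) to each set $\{\theta:h_\theta=h\}$, with failure probability $\delta P(h)$. These failure probabilities sum to $\delta$. ∎

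*Corollary 2.* For $N\ge8$, the bound of Maurer (2004), together with Pinsker's inequality, states the following. With probability at least $1-\delta$, every $Q$ satisfies
$$Q\mathcal L_{\mathcal D}\le Q\mathcal L_{\mathcal S}+\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt N/\delta)}{2N}} .$$
Since $\mathcal L_{\mathcal S}\le\mathcal L_{\mathcal S}^\rho$, part (a) follows from Theorem 2(a).

For (b), let $A=\{\mathcal L^\rho_{\mathcal S}\le2Q\mathcal L^\rho_{\mathcal S}\}$. Markov's inequality gives $Q(A)\ge1/2$. Data processing gives
$$\kappa\ge Q(A)\log\frac1{P(A)}-\log2 .$$
Hence $P(A)\ge e^{-2\kappa}/4$, and Theorem 2(b) applies. ∎

#### A.1.5 Proof of Theorem 3

Write $w=w(\mathcal M)$. If $w^2\ge k/4$, the conclusion holds because $\kappa\le k$. So assume $w^2<k/4$.

Define the seminorm
$$\|x\|_{\mathcal M}=\sup_{m\in\mathcal M\setminus\{0\}}\frac{|\langle x,m\rangle|}{\|m\|}.$$
Its Gaussian mean is $w$, and $\mathbb E\|g\|\ge\sqrt{k/2}$. Hence some unit vector $a$ satisfies
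$$\alpha:=\|a\|_{\mathcal M}\le w\sqrt{2/k}.$$
In particular, $\alpha^2\le1/2$.

Let $x_\perp=x-\langle a,x\rangle a$. Put $u=w^2/\sqrt k$ and $t=6+30u$, and define
$$A=\{x:\|x_\perp\|_{\mathcal M}\le2w,\ \ t\le\langle a,x\rangle\le t+1\},$$
$$B=\{x:\|x\|_{\mathcal M}\le8w,\ \ \langle a,x\rangle\le2\}.$$
By Markov's inequality, $P(B)>3/4$. By Jensen's inequality, $\mathbb E\|g_\perp\|_{\mathcal M}\le w$. Since $g_\perp$ and $\langle a,g\rangle$ are independent,
$$P(A)\ge\frac{e^{-(t+1)^2/2}}{2\sqrt{2\pi}} .$$

Suppose that $\theta_0\in B$, $m\in\mathcal M$ and $\theta_0+m\in A$. Then
$$\|m\|\le\|m\|_{\mathcal M}\le10w+(t+1)\alpha .$$
Therefore
$$t-2\le\langle a,m\rangle\le\alpha\|m\|\le15u+\frac{t+1}2 .$$
This gives $t\le5+30u$, contradicting the choice of $t$.

Thus $\theta_0+\mathcal M$ meets the closed set $A$ only when $\theta_0\notin B$, an event of probability less than $1/4$. By hypothesis, $P(A)<e^{-\kappa}$, so
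$$\kappa<2+\tfrac12(7+30u)^2\le51+900u^2 .$$
Since $\kappa\ge102$, we conclude that $u^2\ge\kappa/1800$. Hence $w^2\ge\sqrt{k\kappa}/50$. ∎
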